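# An Exact Delay Condition for the Borkar–Meyn Theorem with Applications in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines the communication delays under which the Borkar–Meyn stability criterion for stochastic approximation (SA) remains valid. Earlier extensions of the criterion exclude delays, bound them, or impose a growth restriction together with a moment bound. We attach to any sequence of step sizes and delay bounds a number, its *delay radius*, and prove that the criterion is valid for all mean fields if and only if this radius is zero. For a given mean field a small positive radius suffices, so a fixed fraction of the updates may read arbitrarily old values. The stability theorem allows local clocks, finite-variance noise and Markovian noise, and uses no projection. The main technique is to measure every error against the running max of the iterates, an idea we take from the two-timescale analysis of Mahadevan et al. (2026). As an application, we prove the almost sure convergence of RVI Q-learning with unbounded delays in weakly communicating Markov decision processes.

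## 1. Introduction

In asynchronous stochastic approximation (SA; Tsitsiklis, 1994; Borkar, 1998), several processors update the coordinates of one parameter vector from noisy observations. Each processor may count time by its own clock, and it sees the other coordinates through messages that arrive late or out of order. Distributed reinforcement learning (RL) is a standard example. The usual analysis compares the iterates with an ordinary differential equation (ODE). This comparison requires *stability*, i.e., almost sure boundedness of the iterates.

Borkar & Meyn (2000) deduce stability from the asymptotic stability of a scaling limit of the ODE, called the ODE@∞. They also assert an asynchronous version, on which the analysis of average-reward Q-learning by Abounadi et al. (2001) relies. Yu et al. (2023, 2025) observe that this version was given no explicit proof, and that the later proof of Bhatnagar (2011) needs a pathwise bound on the noise. They treat local clocks and finite-variance noise, but without delays. Redder et al. (2023) allow unbounded delays, provided that (i) a delay grows by at most one per step and (ii) the delays have a bounded moment of some positive order, with step sizes chosen accordingly. Condition (i) excludes messages used out of order, and (ii) excludes very heavy tails.

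To our knowledge, it has remained open which delays the criterion actually tolerates. Table 1 compares our answer with earlier results.

**Table 1.** Representative results on SA with and without delays.

| | Stability from the ODE@∞ | Finite-variance noise | Delays | Exact delay condition |
|---|:-:|:-:|---|:-:|
| Borkar (1998) | | ✓ | moment bound | |
| Bhatnagar (2011) | ✓ | | bounded | |
| Redder et al. (2023) | ✓ | ✓ | unit growth and moment bound | |
| Yu et al. (2023, 2025) | ✓ | ✓ | none | |
| **This work** | ✓ | ✓ | small delay radius | ✓ |

Our contributions are the following.

1. We prove stability whenever the delay radius is small (Theorem 3.2), and we deduce convergence (Theorem 3.3).
2. We prove that every positive delay radius defeats the criterion for some mean field (Theorem 3.4). This gives exact conditions for unit-growth delays and for delay distributions (Corollaries 3.5 and 3.6).
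3. We prove the convergence of RVI Q-learning with delays in weakly communicating Markov decision processes (Theorem 8.2).

### 1.1. Technical Innovation

The classical proof divides the iterates by their current norm. A stale value can be arbitrarily large on that scale, and so can the noise it generates. Mahadevan et al. (2026) meet a similar obstacle in two-timescale SA without delays. They bound the fast iterate by the running max of the slow iterate and then rescale by the largest norm seen so far. We give stale values the role of their fast iterate. Every stale value is bounded by the running max, and monotonicity of the running max makes the accumulated noise negligible on that scale (Lemma 4.1).

An exact condition also has to record *when* the large values occurred. A stale read disturbs the iterate, the ODE damps the disturbance, and a later stale read may retrieve it before it has been damped. Our new ingredient, Lemma 3.1, bounds the amplification along such chains of reads. A counterexample in eight dimensions shows that these chains can really be exploited.

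## 2. Background

Throughout, $\|\cdot\|$ is the max norm on $\mathbb R^d$. We study the scheme

$$x_{n+1}(i)=x_n(i)+\alpha_n\big[H_n(x_n^{[i]})(i)+\xi_n(i)\big],\qquad i=1,\dots,d. \tag{1}$$

Here $H_n:\mathbb R^d\to\mathbb R^d$ is a random map, $\xi_n$ is noise, and

$$x_n^{[i]}\doteq\big(x_{n-\tau_{i1}(n)}(1),\dots,x_{n-\tau_{id}(n)}(d)\big)$$

is the view of processor $i$. The delays satisfy $0\le\tau_{ij}(n)\le\tau_n\le n$ for integers $\tau_n$, which we call the *delay bounds*. The running max is

$$r_n\doteq\max\{1,\|x_0\|,\dots,\|x_n\|\}.$$

We measure delays in ODE time. Define

$$t_n\doteq\sum_{k<n}\alpha_k,\qquad \sigma_n\doteq t_{n-\tau_n},\qquad \lambda_n\doteq t_n-\sigma_n,\qquad \ell_n\doteq\min\{1,\lambda_n\}.$$

Let $n_j\doteq\min\{n:t_n\ge j\}$. Window $j$ is the index set $I_j\doteq\{n_j,\dots,n_{j+1}-1\}$. We write

$$v_j\doteq\max_{n_j\le n\le n_{j+1}}\|x_n\|,\qquad R_j\doteq r_{n_{j+1}}.$$

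The next definition uses the weights $w_n$ of Assumption 2 below. For uniformly Lipschitz maps we take $w_n=\alpha_n$, and the definition then involves only step sizes and delay bounds.

**Definition 2.1 (Staleness and Delay Radius).** For integers $j\ge0$ and $0\le s<j$, let

$$\mu_j\doteq\sum_{k\in I_j}w_k\ell_k,\qquad \gamma(s,j)\doteq\sum_{k\in I_j}w_k\ell_k\,e^{-(\sigma_k-s)^+}.$$

A *chain* with $q$ links is a sequence of windows $j_0<\dots<j_q$. Its weight is $\prod_{i=1}^q\gamma(j_{i-1},j_i)$. Let $\Pi_q$ be the supremum of these weights, with $\Pi_0=1$. The *staleness* and the *delay radius* are

$$\mu\doteq\limsup_{j\to\infty}\mu_j,\qquad \varrho\doteq\lim_{q\to\infty}\Pi_q^{1/q}.$$

The number $\gamma(s,j)$ measures how much of a decaying disturbance from window $s$ can be retrieved in window $j$. Under our assumptions $\gamma$ is bounded. Since $\Pi_{q+q'}\le\Pi_q\Pi_{q'}$, the limit exists and $\Pi_q\ge\varrho^q$. Since $\gamma(s,j)\le\mu_j$, we have $\varrho\le\mu$. We will also use

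$$\gamma(s',j)\ge e^{-(s-s')}\gamma(s,j)\qquad(s'\le s<j). \tag{2}$$

For example, suppose delays occur only in the windows $j=2^q$. If these reads reach back by about $j/4$ in ODE time, then $\varrho=0$, although $\lambda_n$ is unbounded and $\mu=1$. If they reach back by $j/2$, to the previous such window, then $\varrho>0$.

## 3. Main Results

This section states the assumptions and results. Section 4 proves the propagation lemma. Sections 5 and 6 derive stability and convergence from it, and Section 7 proves necessity. Section 8 treats RVI Q-learning. The two corollaries are proved in the appendices.

### 3.1. Assumptions

The following conditions hold almost surely, with $h$ and $L$ deterministic. In statements about sums from $n$ to $m-1$, the symbol $o(1)$ refers to $n\to\infty$, uniformly over $m\ge n$ with $t_m-t_n$ below any fixed bound.

**Assumption 1.** $\alpha_n>0$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

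**Assumption 2.** There are $L\ge1$, an $L$-Lipschitz map $h$, and weights $w_n\ge0$ such that $\alpha_nH_n$ is $Lw_n$-Lipschitz and

$$\sum_{k=n}^{m-1}w_k\le t_m-t_n+o(1),\qquad \sup_x\frac{\big\|\sum_{k=n}^{m-1}\alpha_k(H_k(x)-h(x))\big\|}{1+\|x\|}=o(1).$$

**Assumption 3 (Borkar–Meyn Criterion).** The limit $h_\infty(x)\doteq\lim_{c\to\infty}h(cx)/c$ exists for every $x$, and the origin is globally asymptotically stable for $\dot x=h_\infty(x)$.

**Assumption 4.** We have $\xi_n=M_{n+1}+b_n$ with $\|b_n\|/r_n\to0$. The sequences $x_n,\alpha_n,M_n$ are adapted to a filtration $\{\mathcal F_n\}$, and

$$\mathbb E[M_{n+1}\mid\mathcal F_n]=0,\qquad\sum_n\alpha_n^2\,r_n^{-2}\,\mathbb E\big[\|M_{n+1}\|^2\mid\mathcal F_n\big]<\infty.$$

The classical setting is $H_n=h$. Two further settings are covered.

*Markovian noise.* Let $H_n=H(\cdot,W_{n+1})$, where $W_n$ is a finite irreducible chain with stationary law $\pi$ and each $H(\cdot,y)$ is Lipschitz. Take deterministic, nonincreasing, square-summable step sizes. The Poisson equation shows that each series $\sum_k\alpha_k(\mathbf 1\{W_{k+1}=y\}-\pi(y))$ converges. Thus Assumption 2 holds with $h=\sum_y\pi(y)H(\cdot,y)$ and $w_n=\alpha_n$.

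*Local clocks.* Consider

$$x_{n+1}(i)=x_n(i)+a_n(i)\big[h(x_n^{[i]})(i)+N_{n+1}(i)\big]. \tag{3}$$

Here $N_{n+1}$ is a martingale difference with conditional second moment at most a constant times $r_n^2$. The step sizes $a_n(i)\ge0$ are adapted, square-summable and not summable, and $\alpha_n\doteq d^{-1}\sum_ia_n(i)>0$. Call the clocks *balanced* if $\sum_{k=n}^{m-1}(a_k(i)-\alpha_k)=o(1)$ for each $i$. In that case Assumptions 1, 2 and 4 hold with $w_n=\alpha_n$ and

$$H_n(x)(i)=\frac{a_n(i)}{\alpha_n}h(x)(i),\qquad M_{n+1}(i)=\frac{a_n(i)}{\alpha_n}N_{n+1}(i),$$

because $a_n(i)/\alpha_n\le d$.

### 3.2. Results

Let $\Psi_t$ be the flow of $\dot x=h(x)$. In Section 5 we check that Assumption 3 provides an integer $T\ge2$ and a constant $K\ge0$ with

$$\|h(0)\|\le K,\qquad\|\Psi_t(x)\|\le\tfrac12\|x\|+K\quad\text{for all }x\text{ and all }t\in[T-1,T+1]. \tag{4}$$

**Lemma 3.1 (Propagation of Stale Reads).** Let Assumptions 1, 2 and 4 and condition (4) hold, and put $\kappa\doteq1/(2T)$. There is a constant $C$, depending only on $L$ and $T$, with the following property. Almost surely there are nonnegative sequences $p_j,\eta_j$ such that $\eta_j\le CK+o(R_j)$ and, for all $j$,

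$$v_j\le C\max_{s\le j}e^{-\kappa(j-s)}p_s,\qquad p_j\le2\eta_j+C\max_{s<j}\gamma(s,j)^\kappa p_s. \tag{5}$$

An empty maximum is zero.

**Theorem 3.2 (Stability).** Let Assumptions 1–4 hold. There is $\varrho_0>0$, depending only on $h_\infty$ and $L$, such that $\sup_n\|x_n\|<\infty$ almost surely on $\{\varrho<\varrho_0\}$.

Since $\varrho\le\mu$, this allows updates of total weight $p<\varrho_0$ per window to read any past values, while the remaining delays are bounded. With $w_n=\alpha_n=1/(n+1)$, it also allows every delay to be as large as $cn$ for a small $c>0$.

**Theorem 3.3 (Convergence).** Let Assumptions 1–4 hold.

(a) Almost surely on $\{\mu=0\}$, the iterates converge to a sample path dependent compact invariant set of $\dot x=h(x)$.

(b) Suppose this ODE has an equilibrium $x^*$ that is globally asymptotically stable and locally exponentially stable. There is $\varrho_1>0$, depending only on $h$ and $L$, such that $x_n\to x^*$ almost surely on $\{\varrho<\varrho_1,\ n-\tau_n\to\infty\}$.

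**Theorem 3.4 (Necessity).** Fix deterministic step sizes $\alpha_n\le1/2$ satisfying Assumption 1 and deterministic delay bounds $\tau_n$. Take $w_n=\alpha_n$, and consider (1) with $d=8$, $H_n=h$ and $\xi_n=0$.

(a) If $\varrho>0$, there are a Lipschitz $h$ satisfying Assumption 3, an initial point, and delays $\tau_{ij}(n)\le\tau_n$ with $\tau_{ii}(n)=0$, for which the iterates are unbounded. The map $h$ depends only on a positive lower bound for $\varrho$.

(b) If $\mu>0$, there are such data for which the iterates converge to no compact invariant set of the ODE.

Thus, over the class of all mean fields satisfying the criterion, **$\varrho=0$ is necessary and sufficient for stability, and $\mu=0$ is necessary and sufficient for convergence to an invariant set of the ODE.**

**Corollary 3.5 (Unit-Growth Delays).** Let $w_n=\alpha_n$ and $\tau_{n+1}\le\tau_n+1$. Then $\varrho=0$ if and only if

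$$\lim_{S\to\infty}\sup_j\frac1S\sum_{s=j}^{j+S-1}\mu_s=0. \tag{6}$$

**Corollary 3.6 (Random Delays).** Let $w_n=\alpha_n\asymp n^{-a}$ almost surely, where $a\in(1/2,1]$. Put $\phi(u)\doteq u^{1/a-1}$ if $a<1$, and $\phi(u)\doteq\log(1+u)$ if $a=1$. Let $\tau\ge0$ be a finite random variable.

(a) If $\mathbb P(\tau_n>u\mid\tau_0,\dots,\tau_{n-1})\le\mathbb P(\tau>u)$ for all $n,u$, then $\mu=0$ almost surely. No moment is needed.

(b) If $\mathbb P(\tau_n>u)\le\mathbb P(\tau>u)$ for all $n,u$ and $\mathbb E\phi(\tau)<\infty$, then $\mu=0$ almost surely, whatever the dependence.

(c) Suppose $\mathbb E\phi(\tau)=\infty$ and the step sizes are deterministic and at most $1/2$. Then some delay bounds with $\mathbb P(\tau_n>u)\le\mathbb P(\tau>u)$ have $\varrho\ge1/2$ almost surely. By Theorem 3.4(a), the criterion fails for them.

## 4. Bounding the Propagation of Stale Reads

We first isolate the effect of the delays. Define

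$$D_k\doteq\max_i\|x_k^{[i]}-x_k\|,\qquad E_j\doteq\sum_{k\in I_j}w_kD_k.$$

### 4.1. Errors on the Scale of the Running Max

**Lemma 4.1.** Almost surely, for every $S>0$ and all $m\ge n$ with $t_m-t_n\le S$,

$$\|x_m-x_n\|\le L\sum_{k=n}^{m-1}w_k\max_i\|x_k^{[i]}\|+(t_m-t_n)\|h(0)\|+o(1)r_m, \tag{7}$$

$$\|x_m-\Psi_{t_m-t_n}(x_n)\|\le Le^{LS+1}\sum_{k=n}^{m-1}w_kD_k+o(1)r_m. \tag{8}$$

*Proof.* By Assumption 4, the series $\sum_k\alpha_kM_{k+1}/r_k$ converges almost surely. Since $r_k$ is nondecreasing, summation by parts gives

$$\Big\|\sum_{k=n}^{m-1}\alpha_kM_{k+1}\Big\|\le2r_m\sup_{l\ge n}\Big\|\sum_{k=n}^{l}\frac{\alpha_kM_{k+1}}{r_k}\Big\|.$$

Adding the terms $b_k$, we obtain $\|\sum_{k=n}^{m-1}\alpha_k\xi_k\|\le o(1)r_m$. Inequality (7) follows by comparing each $H_k(x_k^{[i]})$ with $H_k(0)$ and applying Assumption 2 at $x=0$.

For (8), put $z_k\doteq\Psi_{t_k-t_n}(x_n)$. On $[0,S]$, this trajectory and its derivative are bounded by a constant times $r_n$. Fix $\delta>0$ and split $\{n,\dots,m-1\}$ into at most $S/\delta+1$ consecutive pieces, on each of which $t_k$ varies by at most $\delta$. On each piece, freeze $z_k$ at its first value and apply Assumption 2. Since $\alpha_k\to0$, this yields

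$$\Big\|\sum_{k=n}^{m-1}\alpha_kH_k(z_k)-(z_m-z_n)\Big\|\le\big(O(\delta)+o(1)\big)r_n.$$

As $\delta$ is arbitrary, the left side is $o(1)r_n$. Subtracting from (1) gives

$$\|x_m-z_m\|\le L\sum_{k=n}^{m-1}w_k\big(D_k+\|x_k-z_k\|\big)+o(1)r_m.$$

Both $\sum_{k=n}^{m-1}w_kD_k$ and $r_m$ are nondecreasing in $m$. The discrete Gronwall inequality therefore proves (8). ∎

Fix a sample path on which Lemma 4.1 and the assumptions hold. For the rest of this section, $C$ depends only on $L$ and $T$ and may change from line to line. A term is *negligible* if it is at most $CK+o(R_j)$. We denote such terms by $\mathrm{neg}_j$. Until stated otherwise, $j$ is large, so the windows involved have total weight at most $2$.

### 4.2. The Perturbation in One Window

For $k\in I_j$, let $f_k$ bound the values available to step $k$ from before window $j-1$:

$$f_k\doteq\max\{v_s:\lfloor\sigma_k\rfloor\le s\le j-2\},\qquad F_j\doteq\sum_{k\in I_j}w_kf_k.$$

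With quantities of negative index set to zero, define

$$P_j\doteq F_j+\sqrt{\mu_j}\,(v_{j-2}+v_{j-1}+F_{j-1}).$$

**Lemma 4.2.** $E_j\le CP_j+\mathrm{neg}_j$.

*Proof.* For $n_j\le m\le n_{j+1}$, put $y_m\doteq\max_{n_j\le l\le m}\|x_l\|$. Each view at step $k\in I_j$ has norm at most $f_k+v_{j-1}+y_k$. Also $\|x_{n_j}\|\le v_{j-1}$. By (7),

$$y_m\le v_{j-1}+L\sum_{k=n_j}^{m-1}w_k(f_k+v_{j-1}+y_k)+\mathrm{neg}_j.$$

Gronwall's inequality gives

$$v_j\le C(v_{j-1}+F_j)+\mathrm{neg}_j. \tag{9}$$

Let $U_j\doteq v_{j-2}+v_{j-1}+v_j$. A step $k\in I_j$ with $\lambda_k\ge1$ has $\ell_k=1$ and $D_k\le f_k+2U_j$. These steps contribute at most $F_j+2\mu_jU_j$ to $E_j$.

If $\lambda_k<1$, then $k-\tau_k\ge n_{j-1}$. Each view at a step $l\in I_{j-1}\cup I_j$ has norm at most $U_j+f_l$. Hence (7) and Assumption 2 give

$$D_k\le L\ell_kU_j+L\sum_{l=k-\tau_k}^{k-1}w_lf_l+\mathrm{neg}_j.$$

Multiply by $w_k$, sum over these $k$, and exchange the two sums. The coefficient of $Lw_lf_l$ is the total weight of

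$$\{k\in I_j:\lambda_k<1,\ k-\tau_k\le l<k\}.$$

For any $\delta>0$, the members with $t_k-t_l\le\delta$ have weight at most $\delta+o(1)$, uniformly in $\delta$ and $l$. The other members have $\ell_k>\delta$, so their weight is at most $\mu_j/\delta$. Optimizing over $\delta$ bounds the coefficient by $2\sqrt{\mu_j}+o(1)$.

Since $F_{j-1}+F_j\le4R_j$ and $\mu_j\le2$, we conclude that

$$E_j\le C\big[F_j+\sqrt{\mu_j}\,(U_j+F_{j-1}+F_j)\big]+\mathrm{neg}_j.$$

Substituting (9) completes the proof. ∎

**Lemma 4.3.** $P_j\le C\max_{s<j}\gamma(s,j)^{1/2}(v_s+F_s)$.

*Proof.* For $s\in\{j-2,j-1\}$ we have $\mu_j\le e^3\gamma(s,j)$, because $\sigma_k<j+1$ on $I_j$. This handles the second term of $P_j$.

For $s\le j-2$, let $G(s)$ be the total weight of the steps $k\in I_j$ with $\lfloor\sigma_k\rfloor\le s$. These steps have $\ell_k=1$ and $\sigma_k-s<1$, so $G(s)\le e\,\gamma(s,j)$. Put $B\doteq\max_{s\le j-2}G(s)^{1/2}v_s$. Since $G$ is nondecreasing, a step of positive weight with $\lfloor\sigma_k\rfloor=s$ has $f_k\le B\,G(s)^{-1/2}$. Therefore

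$$F_j\le B\sum_{s\le j-2:\,G(s)>0}\frac{G(s)-G(s-1)}{\sqrt{G(s)}}\le2B\sqrt{G(j-2)}\le3B.\qquad∎$$

### 4.3. Completing the Proof of Lemma 3.1

For large $j$ we have $t_{n_j}-t_{n_{j-T}}\in[T-1,T+1]$. Thus (4) and (8) imply

$$\|x_{n_j}\|\le\tfrac12\|x_{n_{j-T}}\|+C\sum_{s=j-T}^{j-1}E_s+\mathrm{neg}_{j-1}.$$

Using $\|\Psi_t(x)\|\le e^{Lt}(\|x\|+Kt)$ in (8), we also get $v_j\le C(\|x_{n_j}\|+E_j)+\mathrm{neg}_j$.

Choose a negligible sequence $\eta_j$ that dominates these error terms and those of Lemma 4.2. Put $p_j\doteq P_j+\eta_j$. There is $J\ge T$ such that, for $j\ge J$, Lemma 4.3 applies and

$$\|x_{n_j}\|\le\tfrac12\|x_{n_{j-T}}\|+C\sum_{s=j-T}^{j-1}p_s,\qquad v_j\le C(\|x_{n_j}\|+p_j).$$

For the finitely many $j<J$, enlarge $\eta_j$ so that $\eta_j\ge v_j+P_j$. Iterate the first inequality until the index falls below $J$. Since $F_j\le p_j$, we obtain for every $j$

$$v_j+F_j\le C\sum_{s\le j}2^{-(j-s)/T}p_s\le C\max_{s\le j}e^{-\kappa(j-s)}p_s. \tag{10}$$

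The last step uses $\kappa<(\log2)/T$. This proves the first half of (5).

For $j\ge J$ we have $\gamma(s,j)\le2$, so $\gamma(s,j)^{1/2}\le2\gamma(s,j)^\kappa$. Lemma 4.3, (10) and (2) now give

$$P_j\le C\max_{s'\le s<j}\big(e^{-(s-s')}\gamma(s,j)\big)^\kappa p_{s'}\le C\max_{s'<j}\gamma(s',j)^\kappa p_{s'}.$$

For $j<J$ we have $p_j\le2\eta_j$. This proves the second half. ∎

## 5. Stability of the Delayed Iterates

*Proof of Theorem 3.2.* We first verify (4). Let $\Phi_t$ be the flow of $h_\infty$. It is positively homogeneous, and a globally asymptotically stable equilibrium attracts compact sets uniformly. Hence there is an integer $T\ge2$, depending only on $h_\infty$, such that $\|\Phi_t(x)\|\le\|x\|/4$ for $t\ge T-1$.

The maps $h(c\,\cdot)/c$ share a Lipschitz constant, so they converge uniformly on the unit sphere. For every $\delta>0$ there is therefore a $K_\delta$ with $\|h(x)-h_\infty(x)\|\le\delta\|x\|+K_\delta$. For $t\le T+1$, Gronwall's inequality gives

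$$\|\Psi_t(x)-\Phi_t(x)\|\le(T+1)e^{2L(T+1)}\big(\delta\|x\|+K_\delta\big).$$

A small enough $\delta$ yields (4).

Let $C$ be the constant of Lemma 3.1 and set $\varrho_0\doteq C^{-1/\kappa}$. If $\varrho<\varrho_0$, then

$$\Gamma\doteq\sum_{q\ge0}C^q\Pi_q^\kappa<\infty.$$

Substitute the second inequality of (5) into itself repeatedly. The window index decreases at each substitution, so the process terminates and gives

$$p_j\le2\Gamma\max_{s\le j}\eta_s. \tag{11}$$

Consequently,

$$R_j=\max\{1,v_0,\dots,v_j\}\le1+2C\Gamma\max_{s\le j}\eta_s.$$

Suppose $R_j\to\infty$. Then $\eta_s=o(R_s)$. Since $R_s$ is nondecreasing and unbounded, also $\max_{s\le j}\eta_s=o(R_j)$. The last display becomes $R_j\le o(R_j)$, a contradiction. ∎

## 6. Convergence of the Delayed Iterates

*Proof of Theorem 3.3(a).* If $\mu=0$, then $\varrho=0$, so $R\doteq\sup_nr_n$ is finite. When $\lambda_k\ge1$ we have $D_k\le2R$. When $\lambda_k<1$, (7) gives $D_k\le(LR+\|h(0)\|)\lambda_k+o(1)$. Hence

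$$E_j\le(2LR+\|h(0)\|)\mu_j+o(1)\to0.$$

By (8), $\|x_m-\Psi_{t_m-t_n}(x_n)\|\to0$ uniformly over every bounded horizon. The linear interpolation of the iterates is thus a bounded asymptotic pseudotrajectory of $\Psi$. The limit set of such a path is compact and invariant (Benaïm, 1999, Theorem 5.7), and a bounded sequence converges to its limit set. ∎

*Proof of Theorem 3.3(b).* Translate so that $x^*=0$, which preserves the assumptions. We claim that $\|\Psi_t(x)\|\le\|x\|/2$ for all $x$ once $t$ is large enough.

Iterating (4) gives $\|\Psi_t(x)\|\le C'2^{-t/T}\|x\|+K'$ for some constants $C',K'$. This proves the claim for $\|x\|\ge4K'$. Local exponential stability proves it near $0$, and uniform attraction proves it on the remaining compact annulus. So (4) holds with $K=0$ and a larger $T$.

Apply Lemma 3.1 with this $T$. With the resulting $C$ and $\kappa$, put $\varrho_1\doteq\min\{\varrho_0,C^{-1/\kappa}\}$. On $\{\varrho<\varrho_1\}$ the iterates are bounded, so $\eta_j\to0$. By (11), $p_j$ is bounded.

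Let $\mathcal C_i(j)$ be the set of chains $j_0<\dots<j_i=j$. Substituting (5) into itself $q$ times gives

$$p_j\le2\sum_{i<q}C^i\max_{\mathcal C_i(j)}\Big[\eta_{j_0}\prod_{l=1}^i\gamma(j_{l-1},j_l)^\kappa\Big]+C^q\Pi_q^\kappa\sup_sp_s.$$

For fixed $i$, the maximum tends to zero as $j\to\infty$. To see this, take maximizing chains and pass to any subsequence along which each vertex is either constant or tends to infinity. If $j_0\to\infty$, then $\eta_{j_0}\to0$. Otherwise some link joins a fixed window to a window tending to infinity. Its factor tends to zero because $\sigma_k\to\infty$. All other factors are bounded.

Hence $\limsup_jp_j\le C^q\Pi_q^\kappa\sup_sp_s$ for every $q$. Letting $q\to\infty$ gives $p_j\to0$, and (5) gives $v_j\to0$. ∎

## 7. Necessity of the Delay Conditions

We prove Theorem 3.4. Since $\alpha_n\le1/2$, we have $j\le t_{n_j}<j+1/2$ and $\gamma\le2$.

### 7.1. Constructing the System

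The state consists of two complex numbers $z,z'$ and four real numbers $y_0,y_0',y_1,y_1'$. For $\Lambda\ge0$, define $h$ by

$$\dot z=\psi(z),\qquad\dot z'=\psi(z'),\qquad\psi(z)\doteq(\mathrm i-1)z+\frac{z}{\max\{1,|z|\}},$$

and, for $b\in\{0,1\}$,

$$\dot y_b=-\tfrac12y_b+u_b,\qquad\dot y_b'=-\tfrac12y_b'+u_b,\qquad u_b\doteq|z-z'|+\Lambda(y'_{1-b}-y_{1-b}).$$

This map is Lipschitz. In the ODE@∞, the variables $z$, $z'$ and $y_b'-y_b$ decay exponentially. So do the inputs $u_b$, and hence all coordinates. Thus Assumption 3 holds.

Start from $z=z'=1$, with the real coordinates at zero. We call $(y_b,y_b')$ *register* $b$. The only reads that may be delayed are those of $z'$ and $y'_{1-b}$ in $u_b$. Both coordinates of a register use the same delays, so each primed variable always equals its unprimed copy. With fresh reads, $u_b=0$.

Between steps $n$ and $m$, a register without input is multiplied by a factor in

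$$\big[e^{-(t_m-t_n)},\ e^{-(t_m-t_n)/2}\big].$$

All inputs below are nonnegative, so the registers stay nonnegative. An input $u$ at step $k\in I_j$ contributes at least $e^{-3/2}\alpha_ku\ge\alpha_ku/5$ to its register at step $n_{j+1}$. We use two operations.

*Seeding in window $j$.* If $|z|\ge1$, an update multiplies $z$ by $1-\alpha_k+\alpha_k/|z|+\mathrm i\alpha_k$. The modulus stays at least $1$, and the argument increases by an amount in $[\alpha_k/2,2\alpha_k]$.

For each $k\in I_j$, choose $l\in[k-\tau_k,k]$ with $\ell_k/2\le t_k-t_l\le1$. This is possible because the step sizes are at most $1/2$. The arguments of $z$ at steps $l$ and $k$ differ by some $\theta\in[\ell_k/4,2]$. The two values are therefore at distance at least $2\sin(\theta/2)\ge\ell_k/8$. A register that reads $z'$ at these indices ends the window with value at least $\mu_j/40$.

*Transferring from window $s$ to window $j\ge s+2$.* Suppose one register has value $A$ at step $n_{s+1}$ and receives no further input through window $j$. At step $k\in I_j$, let the other register read its primed copy at index

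$$l=\max\{k-\tau_k,\ n_{s+1}\}.$$

Then $t_k-t_l\ge\ell_k/2$ and $t_l-t_{n_{s+1}}\le(\sigma_k-s)^+$. The input is at least

$$\Lambda A\,e^{-(\sigma_k-s)^+}\big(1-e^{-\ell_k/4}\big)\ge\Lambda A\,e^{-(\sigma_k-s)^+}\ell_k/8.$$

So the receiving register ends window $j$ with value at least $\Lambda A\gamma(s,j)/40$.

### 7.2. Completing the Proof

*Part (a).* Let $0<\varrho_*\le\min\{\varrho,1\}$ and put $\zeta\doteq(\varrho_*/(2e))^3$. We first find chains that start arbitrarily late, have arbitrarily many links $q$, have all gaps at least $2$, and have weight at least $\zeta^q/2$.

Fix $J$, and take a chain with $Q$ links and weight at least $\varrho_*^Q/2$. Delete its first $J$ vertices, so that it starts in window $J$ or later. Then scan from left to right, deleting any vertex that exceeds the last retained vertex by exactly one. This scan never deletes two consecutive vertices. By (2) and $\gamma\le2$, each deletion reduces the weight by a factor of at most $2e$. For large $Q$, the remaining chain has $q\ge Q/3$ links and weight at least $\frac12(\varrho_*/(2e))^Q\ge\zeta^q/2$.

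Set $\Lambda\doteq80/\zeta$. Given such a chain $j_0<\dots<j_q$, seed a register in window $j_1$. Its value is then at least $\gamma(j_0,j_1)/40$. Transfer back and forth between the two registers in windows $j_2,\dots,j_q$. The final value is at least

$$\frac{\Lambda^{q-1}}{40^q}\prod_{i=1}^q\gamma(j_{i-1},j_i)\ge\frac{2^q}{2\Lambda}.$$

Do this along chains in disjoint successive time ranges with $q\to\infty$, keeping all other reads fresh. The iterates are unbounded.

*Part (b).* Take $\Lambda=0$ and seed register $1$ in every window. Unbounded iterates cannot converge to a compact set, so suppose they are bounded. They then have a limit point with $z=z'$ and $y_1\ge\mu/40>0$. On the ODE trajectory through this point, $z\equiv z'$ and $y_1(t)=e^{-t/2}y_1(0)$. This is unbounded as $t\to-\infty$. The point therefore lies in no compact invariant set. ∎

## 8. Applications in Reinforcement Learning

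Consider a finite Markov decision process with transition probabilities $p(s'|s,a)$ and rewards of mean $\bar r(s,a)$ and finite variance. Assume it is *weakly communicating*: it has one closed communicating class, and all other states are transient under every policy. The optimal reward rate $r_*$ is then independent of the initial state. Any policy that is greedy for a solution of

$$Q(s,a)=\bar r(s,a)-r_*+\sum_{s'}p(s'|s,a)\max_{a'}Q(s',a') \tag{12}$$

is optimal (Puterman, 1994).

RVI Q-learning replaces the unknown $r_*$ by $f(Q)$. Here $f$ is Lipschitz, $f-f(0)$ is positively homogeneous, and there is $u>0$ with $f(Q+c\mathbf 1)=f(Q)+uc$ for all $Q$ and all real $c$.

**Definition 8.1 (RVI Q-Learning with Delays).** At step $n$, a nonempty set $Y_n$ of state-action pairs is selected. Each $i\in Y_n$ is updated by

$$Q_{n+1}(i)=Q_n(i)+\beta_{\nu(n,i)}\Big[R^i_{n+1}+\max_{a'}Q_n^{[i]}(S^i_{n+1},a')-f(Q_n^{[i]})-Q_n^{[i]}(i)\Big],$$

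and the other entries are unchanged. The local clock $\nu(n,i)$ counts the updates of $i$ through step $n$. Given the past, $Y_n$ and the current views, the sample $(R^i_{n+1},S^i_{n+1})$ has the reward and transition law of the pair $i$.

We assume that $\beta_\nu>0$, $\sum\beta_\nu=\infty$ and $\sum\beta_\nu^2<\infty$, that every pair is updated infinitely often, and that the clocks $a_n(i)\doteq\beta_{\nu(n,i)}\mathbf 1\{i\in Y_n\}$ are balanced. Two standard choices qualify:

- **(C1)** $\beta_\nu=c/\nu$, and each $\nu(n,i)/n$ has a positive limit.
- **(C2)** $\beta_\nu=c/((\nu+1)\log(\nu+1))$, and each $\nu(n,i)/n$ has a positive lower limit.

Indeed, $\sum_{k\le n}a_k(i)$ differs from $c\log n$, respectively $c\log\log n$, by a convergent sequence. Hence $\sum_k(a_k(i)-\alpha_k)$ converges.

Let $\mathcal Q_f$ be the set of solutions of (12) with $f(Q)=r_*$.

**Theorem 8.2 (Convergence of RVI Q-Learning with Delays).** There is $\varrho_0>0$ such that $Q_n$ is almost surely bounded on $\{\varrho<\varrho_0\}$. Moreover:

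(a) Almost surely on $\{\mu=0\}$, we have $\operatorname{dist}(Q_n,\mathcal Q_f)\to0$ and $f(Q_n)\to r_*$, and all deterministic greedy policies are eventually optimal.

(b) Suppose $\mathcal Q_f=\{Q^*\}$ and $f$ is piecewise affine with finitely many polyhedral pieces. Then there is $\varrho_1>0$ such that $Q_n\to Q^*$ almost surely on $\{\varrho<\varrho_1,\ n-\tau_n\to\infty\}$.

*Proof.* The algorithm has the form (3), with

$$h(Q)(s,a)=\bar r(s,a)+\sum_{s'}p(s'|s,a)\max_{a'}Q(s',a')-f(Q)-Q(s,a).$$

Every view has norm at most $r_n$, so the conditional second moment of the noise is at most a constant times $r_n^2$. Assumptions 1, 2 and 4 follow from Section 3.1.

We use two facts about the undelayed ODEs, established under these hypotheses by Wan et al. (2024). First, the origin is globally asymptotically stable for $\dot Q=h_\infty(Q)$. Second, $\mathcal Q_f$ is nonempty, compact and globally asymptotically stable for $\dot Q=h(Q)$.

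The first fact is Assumption 3, so Theorem 3.2 gives boundedness. By the second, every compact invariant set lies in $\mathcal Q_f$, so Theorem 3.3(a) gives the limits in (a). A deterministic policy that is greedy infinitely often is greedy for some limit point, and is therefore optimal. There are finitely many such policies, which proves (a).

In (b), $h$ is piecewise affine, so $h(Q^*+\cdot)$ is positively homogeneous near $0$. By asymptotic stability, trajectories from a small sphere around $Q^*$ stay in that neighborhood and halve their distance to $Q^*$ in a fixed time. Scaling extends this to the enclosed ball. Thus $Q^*$ is locally exponentially stable, and Theorem 3.3(b) applies. ∎

**Remark 8.3.** Under (C1) we have $\alpha_n\asymp1/n$. By Corollary 3.6, part (a) covers i.i.d. delay bounds with any distribution on the nonnegative integers, truncated at $n$. It also covers arbitrarily dependent delay bounds dominated by a law with a logarithmic moment.

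## 9. Related Work

The closest stability results are those of Bhatnagar (2011), Redder et al. (2023) and Yu et al. (2023, 2025), discussed in Section 1. Corollary 3.5 gives the exact condition in the unit-growth model of Redder et al., and Theorem 3.2 removes the unit-growth requirement. Ramaswamy et al. (2021) also study unbounded delays, with a stability condition based on an auxiliary projected scheme. Liu et al. (2025) and Borkar et al. (2025) extend the criterion to Markovian noise on general state spaces, without delays.

For max-norm contractions, Tsitsiklis (1994) needs only that old information is eventually discarded. Theorem 3.4 shows that this robustness does not extend to all mean fields satisfying the criterion. His proof already normalizes the noise by a nondecreasing scale, and monotone rescaling also appears in Redder et al. (2023). Our use of the running max follows Mahadevan et al. (2026), although we invoke none of their theorems.

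Bounding a delayed term by a maximum over the past is classical for delay differential equations (Halanay, 1966), and Teel (1998) relates such arguments to small-gain theorems. The delay radius is a max-times spectral radius, of the kind used in small-gain conditions for infinite networks (Mironchenko et al., 2021). What is new here is the gain $\gamma$ for SA and the proof that its radius decides the validity of the criterion.

RVI Q-learning is due to Abounadi et al. (2001). Wan et al. (2024) prove its convergence in weakly communicating models without delays. Theorem 8.2 combines their ODE analysis with our results.

## 10. Conclusion

The Borkar–Meyn criterion guarantees stability for every mean field exactly when the delay radius vanishes. The proof treats noise as negligible relative to the running max and then bounds amplification along chains of stale reads. For an individual mean field, our threshold $\varrho_0$ comes from Gronwall estimates and is conservative. Finding the best threshold for particular algorithms, and the convergence rates below it, remains open.

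## References

Abounadi, J., Bertsekas, D., and Borkar, V. S. Learning algorithms for Markov decision processes with average cost. *SIAM Journal on Control and Optimization*, 2001.

Benaïm, M. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

Bhatnagar, S. The Borkar–Meyn theorem for asynchronous stochastic approximations. *Systems & Control Letters*, 2011.

Borkar, V. S. Asynchronous stochastic approximations. *SIAM Journal on Control and Optimization*, 1998.

Borkar, V. S. and Meyn, S. P. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization*, 2000.

Borkar, V., Chen, S., Devraj, A., Kontoyiannis, I., and Meyn, S. The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. *The Annals of Applied Probability*, 2025.

Halanay, A. *Differential Equations: Stability, Oscillations, Time Lags*. Academic Press, 1966.

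Liu, S., Chen, S., and Zhang, S. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *Journal of Machine Learning Research*, 2025.

Mahadevan, V., Chen, C., Liu, S. D., and Zhang, S. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. *International Conference on Machine Learning*, 2026. arXiv:2605.31172.

Mironchenko, A., Kawan, C., and Glück, J. Nonlinear small-gain theorems for input-to-state stability of infinite interconnections. *Mathematics of Control, Signals, and Systems*, 2021.

Puterman, M. L. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

Ramaswamy, A., Bhatnagar, S., and Quevedo, D. E. Asynchronous stochastic approximations with asymptotically biased errors and deep multiagent learning. *IEEE Transactions on Automatic Control*, 2021.

Redder, A., Ramaswamy, A., and Karl, H. Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays. arXiv:2305.07091, 2023.

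Teel, A. R. Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem. *IEEE Transactions on Automatic Control*, 1998.

Tsitsiklis, J. N. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 1994.

Wan, Y., Yu, H., and Sutton, R. S. On convergence of average-reward Q-learning in weakly communicating Markov decision processes. arXiv:2408.16262, 2024.

Yu, H., Wan, Y., and Sutton, R. S. A note on stability in asynchronous stochastic approximation without communication delays. arXiv:2312.15091, 2023.

Yu, H., Wan, Y., and Sutton, R. S. Asynchronous stochastic approximation with applications to average-reward reinforcement learning. *SIAM Journal on Control and Optimization*, 2025.
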